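# One Bounded Solution Suffices: Causal Ideal Internal Dynamics Generators for Nonlinear Systems with Minimal Exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking with a nonminimum-phase plant calls for a bounded solution of its unstable internal dynamics, the ideal internal dynamics (IID), to be produced online. This paper treats known, locally Lipschitz internal dynamics driven by a known minimal exosystem, such as a quasi-periodic one with known amplitudes, whose state is measured with small errors. It is shown that an asymptotically exact causal IID generator that tolerates small noise and drift exists if and only if the internal dynamics have one bounded solution. No hyperbolicity, smallness or solution of the regulator equations is needed. The generator uses resets, and a smooth example shows that a stable Lipschitz differential equation cannot always replace it. For Diophantine frequencies, the residual obeys a Hölder bound with an explicit exponent. For two or more frequencies that attain their Diophantine exponent, and IID of positive integer covering dimension, the exponent of the perturbation is optimal in the worst case, even among noncausal methods.

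**Keywords:** Nonminimum-phase systems, ideal internal dynamics, causal generators, nonhyperbolic dynamics, output regulation.

## I. Introduction

When the output of a plant is held on a reference, the remaining states obey the internal dynamics (ID). In a nonminimum-phase plant the ID are unstable, so a tracking controller must be supplied with a special bounded solution, the ideal internal dynamics (IID) [2]. Quan and Cai [1] separated an offline and an online version of this task. For nonlinear ID driven by an exosystem,

$$\dot\eta=f(\eta,w),\qquad \dot w=\sigma(w), \tag{1}$$

the two versions read as follows.

*IID Problem: Knowing the whole signal $w$, find a bounded solution $\eta$ of (1).*

*Causal IID Problem: From measurements of $w$ up to the present time, produce a bounded function $\hat\eta$ whose residual $y=\dot{\hat\eta}-f(\hat\eta,w)$ tends to zero, or to a prescribed ball.*

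For $f=A\eta+N\xi$, with $\xi$ the output of a linear exosystem, the second problem was solved in [1] by a stable filter, under a rank condition that allows a singular $A$. Slowly varying matrices were tested there by simulation, and it was suggested that weak nonlinearities be absorbed into $\xi$. This leaves a basic question: what does a stable causal generator require, beyond the existence of the IID?

Earlier answers impose structure on the ID. A static generator $\hat\eta=\Pi(w)$ needs a continuous solution of the regulator equations, which exists locally for hyperbolic ID [3]. The dynamic generator of [4] is built on an invertible linear part. Stable inversion [5] and its preview version [6] need a hyperbolic linear part and a small nonlinear remainder. Nonhyperbolic ID were treated in [7] by modifying them, at the cost of an inversion error.

Byrnes and Isidori [8] showed that a compact invariant set of the zero dynamics is necessary for regulation. Their sufficient conditions, and those of [9], require such a set to be attracting, which is a minimum-phase condition. Among recent designs, [10] avoids computing the regulator equations but assumes a continuous solution, [11] assumes minimum phase, and [12] uses contraction to cancel selected frequencies. Several of these works handle error feedback or plant uncertainty, which are not considered here.

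In this paper, we show that no structure is needed when the exosystem is *minimal*, meaning that its state space is compact and every orbit is dense. We assume that (1) is known and locally Lipschitz, and that $w$ is measured up to noise. Then one bounded solution is necessary and sufficient for a stable causal generator (Theorem 1). The generator is finite-dimensional and has resets, which cannot be avoided in general (Theorem 2). For Diophantine quasi-periodic forcing, we give an explicit error bound (Theorem 3) and, under the conditions in the abstract, a matching worst-case lower bound (Theorem 4). For neutrally stable linear exosystems with unknown bounded amplitudes, uniformly bounded IID suffice for any prescribed tolerance (Theorem 5).

The proof of Theorem 1 uses Fort's theorem on points of continuity [13], a familiar tool for flows over a minimal base [14]. Theorem 2 rests on the known fact that an asymptotically stable compact set has finitely many components [15]. A different obstruction to smooth stable generation, for chaotic signals, appears in [16].

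## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Consider (1), where

- $\eta\in\mathbb R^n$, with the Euclidean norm $\|\cdot\|$;
- $w$ lies in $\mathbb R^m$ with the Euclidean distance, or in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the maximum distance, both written $|\cdot|$;
- $f$ and $\sigma$ are locally Lipschitz, and $W$ is a compact invariant set of the exosystem.

Invariance always refers to both time directions. The flows of the exosystem and of (1) are denoted by $\sigma^t$ and $\varphi^t$.

Let $W_0\subset W$ be a minimal set and $0\le\nu\le1$. A *$\nu$-forcing near $W_0$* consists of an absolutely continuous signal $w$ and measured samples $\bar w_k\in W$, $k=0,1,\dots$, such that

$$\operatorname{dist}(w(t),W_0)\le\nu,\qquad |\dot w-\sigma(w)|\le\nu,\qquad |\bar w_k-w(k)|\le\nu. \tag{2}$$

This covers measurement noise and frequency errors. In particular, the phase of a quasi-periodic signal may drift without limit.

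*Definition 1.* A causal generator is *stable over $W_0$* if its output stays in a fixed bounded set and, for every $\delta>0$, there are $\nu>0$ and $T$ with the following property: $\|y(t)\|\le\delta$ for all $t\ge T$, all initial states of the generator and all $\nu$-forcings near $W_0$.

A stable generator gives $y\to0$ when the forcing is unperturbed. Stability plays the role of the Hurwitz condition in [1], and it is the difficult part. With perfect data, one could select the right initial condition once. Under (2) the selection must be revised forever, and it need not depend continuously on $w$.

### B. Preliminary Results

An *IID set* is a compact invariant set $Z\subset\mathbb R^n\times W$ of (1) that projects onto $W$.

*Lemma 1.* An IID set exists in each of the following cases.

i) $W$ is minimal and, along one trajectory of the exosystem, some bounded absolutely continuous $\hat\eta$ has $y\to0$. A solution bounded on $[0,\infty)$ is a special case.

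ii) For some $R$, every $w(0)\in W$ admits a solution with $\|\eta(t)\|\le R$ for $t\ge0$.

*Proof.* i) Let $Z$ be the limit set of $(\hat\eta(t),w(t))$. By the Arzelà–Ascoli theorem applied to translates, each point of $Z$ lies on a complete solution of (1) contained in $Z$. The projection of $Z$ is nonempty, compact and invariant, so it equals $W$.

ii) Let $Z$ be the union of the complete solutions with $\|\eta\|\le R$. Given $w\in W$, start such a bounded solution over $\sigma^{-t}w$ at time $-t$. A limit as $t\to\infty$ gives a point of $Z$ over $w$. $\square$

Fix an IID set $Z$. Let $K$ be its projection to $\mathbb R^n$, $D=\operatorname{diam}K$, and $V(w)=\{\eta:(\eta,w)\in Z\}$. By Gronwall's inequality, there is $L\ge1$ such that any two solutions in $Z$ satisfy

$$\|\eta(t)-\eta'(t)\|\le L\big(\|\eta(0)-\eta'(0)\|+|w(0)-w'(0)|\big),\qquad 0\le t\le1. \tag{3}$$

Let $G\subset W$ be the set of points where $V$ is continuous in the Hausdorff distance. Fort's theorem [13] states that an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is continuous on a dense $G_\delta$ set. Since $Z$ is compact, $V$ is upper semicontinuous, so $G$ is residual in $W$.

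## III. A Causal Generator for Nonlinear Internal Dynamics

The generator carries a point of $Z$. At time $k$ it holds a prediction $z_k^-=(\eta_k^-,\hat w_k^-)\in Z$ and measures the mismatch

$$e_k=|\hat w_k^--\bar w_k|.$$

It then selects $z_k=(\eta_k,\hat w_k)\in Z$ and sets $z_{k+1}^-=\varphi^1(z_k)$. Let $\eta^-(t)$ and $\eta^+(t)$ be the first components of $\varphi^{t-k}(z_k^-)$ and $\varphi^{t-k}(z_k)$. The output on $[k,k+1]$ is

$$\hat\eta=(1-\chi)\eta^-+\chi\eta^+,\qquad \chi(t)=3(t-k)^2-2(t-k)^3. \tag{4}$$

This output is causal and continuously differentiable, and it stays in the convex hull of $K$.

*Lemma 2.* Suppose (2) holds and $|\hat w_k-\bar w_k|\le e_k$. Then

$$\|y(t)\|\le C_0\big(\|\eta_k-\eta_k^-\|+e_k+\nu\big),\qquad k\le t\le k+1, \tag{5}$$

where $C_0$ depends only on the Lipschitz constants of $f$ and $\sigma$ for $\eta$ in the convex hull of $K$ and $\operatorname{dist}(w,W)\le1$.

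*Proof.* Let $w^\pm$ be the second components of the two trajectories. Then

$$y=\dot\chi(\eta^+-\eta^-)+(1-\chi)\big[f(\eta^-,w^-)-f(\hat\eta,w)\big]+\chi\big[f(\eta^+,w^+)-f(\hat\eta,w)\big].$$

Gronwall's inequality gives $|w^\pm-w|=O(e_k+\nu)$, and (3) gives $\|\eta^+-\eta^-\|\le L(\|\eta_k-\eta_k^-\|+2e_k)$. $\square$

By (5), the selection rule must keep both the mismatch and the jumps of $\eta$ small. These aims conflict, since removing a tiny mismatch may require a large jump. The idea is to postpone the correction until it is cheap.

Introduce a scalar budget, with any initial value $b_{-1}\in[0,D]$. Put $\lambda(r)=1/\ln(2+1/r)$, $\lambda(0)=0$, and $b_k^-=b_{k-1}+\lambda(e_k)$. The rule is

$$(z_k,b_k)=\begin{cases}\big((\eta^*,\bar w_k),\,0\big)&\text{if }\operatorname{dist}(\eta_k^-,V(\bar w_k))\le b_k^-,\\[2pt] (z_k^-,\,b_k^-)&\text{otherwise,}\end{cases} \tag{6}$$

where $\eta^*$ is a point of $V(\bar w_k)$ nearest to $\eta_k^-$. The first case is called a *reset*.

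*Theorem 1.* Suppose (1) has an IID set. Then the generator (4), (6)

i) gives $y\to0$ for every initial state and every unperturbed, exactly measured trajectory in $W$;

ii) is stable over every minimal set $W_0\subset W$ that meets $G$.

Consequently, if $W$ is minimal, **a causal generator that is stable over $W$ exists if and only if (1) has a solution in $\mathbb R^n\times W$ that is bounded on $[0,\infty)$.**

*Proof. See Appendix A.*

*Remark 1.* The set $Z$ is offline data, taking the place of a solution of the regulator equations. Suppose that only an output of a detectable linear exosystem is measured. The samples $\bar w_k$ can then be obtained by projecting the estimate of a linear observer onto $W$. After a transient, (2) holds with a multiple of the perturbation size. This is enough, because the initial state in Definition 1 is arbitrary.

Theorem 1 decides the regulation problem for the following plants, whose zero dynamics are (1):

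$$\dot\eta=f(\eta,w)+v,\qquad \dot v=g(\eta,v,w)+u. \tag{7}$$

Here $v\in\mathbb R^n$ is the tracking error and $u\in\mathbb R^n$ is the control.

*Corollary 1.* For (7), suppose i) $f$ and $g$ are known and globally Lipschitz; ii) $W$ is minimal; iii) $\eta$, $v$ and $w$ are measured. Then some controller gives bounded states and $v\to0$ if and only if (1) has a bounded solution. In that case the controller can be chosen to work from every initial state, with an ultimate bound on $v$ under (2) that tends to zero with $\nu$.

*Proof.* The function $\eta$ has residual $v$, so necessity follows from Lemma 1. For sufficiency, use (4), (6), put $\hat w(t)=\sigma^{t-k}\hat w_k$ on $[k,k+1)$, and take

$$u=-g(\eta,v,\hat w)-2\ell v-\ell^2(\eta-\hat\eta).$$

The vector $p=(\ell(\eta-\hat\eta),v)$ satisfies

$$\dot p=\ell\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}p+O\big(\|p\|+\ell\|y\|+|w-\hat w|\big),$$

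with a constant independent of $\ell$. For large $\ell$ this system is input-to-state stable with inputs $y$ and $w-\hat w$. Both inputs are bounded, and their ultimate bounds tend to zero with $\nu$ by Appendix A. $\square$

The generators of [1] and [3] have no resets. The next theorem shows that Theorem 1 cannot be reached with generators of that kind, even locally.

*Theorem 2.* There is a $C^\infty$ equation (1) with $n=3$, $W=\mathbb T^1$ and $\dot w=1$ that has bounded solutions, but admits no generator

$$\dot x=g(x,w),\qquad \hat\eta=h(x,w),\qquad x\in\mathbb R^N, \tag{8}$$

of any order $N\ge0$ such that

i) $g$ is locally Lipschitz and $h$ is continuous;

ii) the system in $(x,w)$ has a nonempty, compact, invariant, locally asymptotically stable set on whose trajectories $\hat\eta$ solves (1).

*Proof. See Appendix B.*

The case $N=0$ says that the regulator equations of this example have no continuous solution.

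## IV. Optimal Design of the Generator for Linear Exosystems

Theorem 1 gives no rate. We now change the selection rule to obtain one for neutrally stable linear exosystems. After a change of coordinates, such an exosystem is $\dot w=Sw$ with $S$ skew-symmetric. Each nonconstant orbit is dense in a torus, on which the motion takes the form

$$\dot w=\omega,\qquad w\in W=\mathbb T^d,\qquad l\cdot\omega\ne0\ \text{ for all } l\in\mathbb Z^d\setminus\{0\}. \tag{9}$$

We first assume that this torus is known. Replace (6) by

$$z_k\in\operatorname{argmin}\big\{\,|w-\bar w_k| : (\eta,w)\in Z,\ \|\eta-\eta_k^-\|\le6Le_k\,\big\}. \tag{10}$$

The feasible set is compact and contains $z_k^-$, and any minimizer may be used. Thus the mismatch is reduced as far as possible by a jump comparable to the mismatch itself.

Let $M(r)$ be the least number of closed sets of diameter at most $r$ that cover $K$. We will use the conditions

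$$|l\cdot\omega|\ge\gamma|l|^{-\tau}\quad(l\in\mathbb Z^d\setminus\{0\}),\qquad M(r)\le M_0r^{-s}\quad(0<r\le1), \tag{11}$$

where $\gamma>0$, $\tau\ge d-1$, $s\ge 0$, and $|l|$ is the maximum norm. For each $\tau>d-1$, the first condition holds with some $\gamma$ for almost every $\omega$. The second always holds with $s=n$.

*Theorem 3.* For (1) with exosystem (9), suppose a bounded solution exists. Then the generator (4), (10) is stable over $\mathbb T^d$. If (11) also holds, then for every initial state and every $\nu$-forcing,

$$\|y(t)\|\le C\Big(\nu+\frac1t\Big)^{\alpha},\qquad \alpha=\frac1{(s+1)(\tau+1)},\qquad t>0. \tag{12}$$

The constant $C$ depends only on $d,\gamma,\tau,s,M_0$ and the Lipschitz constant of $f$ in Lemma 2.

*Proof. See Appendix C.*

Rule (10) does not use $\nu$, $s$ or $\tau$. Nevertheless, the power of $\nu$ in the uniform bound (12) can be optimal.

*Theorem 4.* Suppose i) $d\ge2$, and $s\ge1$ is an integer; ii) $\omega$ satisfies the first condition in (11); iii) $|l\cdot\omega|\le\Gamma|l|^{-\tau}$ for some $\Gamma$ and infinitely many $l\in\mathbb Z^d$. Then there are $c>0$, numbers $\nu_j\to0$, frequencies $\omega_j$ with $|\omega_j-\omega|\le\nu_j$, and ID $f_j$ of order $n=s+2$ with the following properties.

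a) The $f_j$ have a common global Lipschitz constant. At frequency $\omega$ they have IID sets in a common bounded set, satisfying (11) with a common $M_0$.

b) For $w(t)=w(0)+\omega_jt$, every bounded absolutely continuous function $\hat\eta$, causal or not, satisfies

$$\operatorname*{ess\,lim\,sup}_{t\to\infty}\big\|\dot{\hat\eta}-f_j(\hat\eta,w)\big\|\ge c\,\nu_j^{\alpha}.$$

*Proof. See Appendix D.*

*Remark 2.* By Dirichlet's theorem, condition iii) is automatic when $\tau=d-1$, as for $\omega=(1,\sqrt2)$. Under ii) and iii), the best uniform exponent in terms of the order $n\ge3$ alone lies between $1/((n+1)(\tau+1))$ and $1/((n-1)(\tau+1))$.

Now let the amplitudes be unknown, as they are in [1]. Then $W$ is a union of minimal tori. Given an IID set, Theorem 1 provides exactness on all of them, and stability over the torus through each point of the residual set $G$. A prescribed tolerance can be met robustly on every torus.

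*Theorem 5.* For (1), suppose i) $\sigma(w)=Sw$ with $S$ skew-symmetric; ii) an IID set over $W$ exists. Given $\delta>0$, use (4) and (10), except that $z_k$ is any point of $Z$ over $\bar w_k$ whenever $e_k>5\delta$. Then there is $\nu>0$ such that

$$\limsup_{t\to\infty}\|y(t)\|\le C_0(30L+6)\,\delta$$

for every initial state, every minimal $W_0\subset W$ and every $\nu$-forcing near $W_0$.

*Proof. See Appendix E.*

## V. Examples

*Example 1.* Take the cart position as the output of an inverted pendulum on a cart. In normalized units, the ID are

$$\ddot\phi=\sin\phi-\xi\cos\phi,$$

where $\xi$ is the required acceleration. Let $\xi=a_1\sin2\pi w_1+a_2\sin2\pi w_2$ and $\omega=(1,\sqrt2)$, with known amplitudes of any size.

Whitney's classical argument [20] gives a bounded solution. Start at rest with $\phi(0)\in[-\pi/2,\pi/2]$. Since $\ddot\phi=\pm1$ at $\phi=\pm\pi/2$, a solution that reaches an endpoint leaves the interval at once. The initial angles that exit first through the two endpoints therefore form disjoint, nonempty, relatively open sets. Hence some solution never exits. Its velocity is bounded because $\phi$ and $\ddot\phi$ are bounded.

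Theorem 3 with $s=2$ and $\tau=1$ now gives $\|y(t)\|\le C(\nu+1/t)^{1/6}$. Nothing has to be checked about the linearization.

*Example 2.* The tolerance in Theorem 5 cannot be removed. Let $S=0$, $W=[-1,1]$ and

$$f(\eta,w)=(\eta^2-1)^2+\max\{0,-\eta w\}.$$

The equilibria form an IID set. For $w\ne0$, the only bounded complete solution is $\eta=\operatorname{sgn}w$.

Suppose a time-invariant generator gives a bounded $C^1$ output with $y\to0$, from each of its states and for each constant $w$. By the limit argument of Lemma 1, $\hat\eta\to\operatorname{sgn}w$ when $w\ne0$. Now let $w\equiv0$, and hold the measurement at $\nu$ and $-\nu$ alternately for long enough. Then $\hat\eta$ crosses zero downward at arbitrarily late times, and $|y|\ge f(0,0)=1$ at each crossing. This happens for every $\nu>0$.

## VI. Conclusions

For known, locally Lipschitz ID driven by a measured minimal exosystem, the causal IID problem has a stable solution exactly when the noncausal problem is solvable. Resets are necessary in general. For Diophantine forcing the residual obeys a Hölder bound, whose perturbation exponent is optimal under the conditions of Theorem 4. The generators take an IID set as given, and its numerical computation is not addressed here.

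## VII. Appendix

### A. Proof of Theorem 1

A step without a reset leaves $b_k<\operatorname{dist}(\eta_k^-,V(\bar w_k))\le D$. Hence $b_k\le D$ for all $k$.

*Part i).* Let $\nu=0$. After one reset, all later mismatches and jumps vanish, so $y=0$ eventually. If no reset occurs, there are no jumps and $\sum_k\lambda(e_k)\le D$. Then $e_k\to0$, and (5) gives $y\to0$.

*Part ii), Step 1: the mismatch becomes small.* By Gronwall's inequality, there is $\Lambda\ge2$ with $e_{k+1}\le\Lambda(|\hat w_k-\bar w_k|+\nu)$. Therefore

$$e_{k+1}+2\nu\le\Lambda(e_k+2\nu)\ \text{ for all }k,\qquad e_{k+1}\le\Lambda\nu\ \text{ after a reset at }k. \tag{13}$$

Fix $a>0$. The series $\sum_{i\ge1}\lambda(a\Lambda^{-i}/2)$ diverges like the harmonic series. Choose $I$ so that its first $I$ terms have a sum greater than $D$, and let $\Lambda\nu<a\Lambda^{-I}/2$.

Suppose $e_k>a$ for some $k\ge I$. By (13),

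$$e_{k-i}\ge a\Lambda^{-i}-2\nu\ge a\Lambda^{-i}/2>\Lambda\nu,\qquad 0\le i\le I.$$

So no reset occurred at the times $k-I,\dots,k-1$. Then $b_{k-1}>D$, a contradiction. Thus $e_k\le a$ for all $k\ge I$.

*Step 2: the jumps become small.* Take $c\in W_0\cap G$ and $\varepsilon>0$. Choose $r\in(0,\varepsilon]$ so that $V(w)$ and $V(w')$ are within Hausdorff distance $\varepsilon$ whenever $w,w'\in W$ are within $r$ of $c$. By minimality and compactness, there is an integer $T$ such that every orbit in $W_0$ comes within $r/2$ of $c$ during $[0,T]$.

Given $k$, choose $w_0\in W_0$ within $\nu$ of $w(k)$, and $t\in[0,T]$ with $|\sigma^tw_0-c|\le r/2$. Put $j=k+\lceil t\rceil$ and $u=\lceil t\rceil-t$. By Gronwall's inequality, both $\sigma^{-u}\bar w_j$ and $\sigma^{-u}\hat w_j^-$ lie within $C_T(e_j+\nu)$ of $\sigma^tw_0$, for a constant $C_T$.

Choose $a\le\varepsilon$ with $4C_Ta\le r$ and $(T+1)\lambda(a)\le\varepsilon$. Then choose $I$ and $\nu\le a$ as in Step 1. For $k\ge I$, both points lie within $r$ of $c$. Hence some point of $Z$ over $\sigma^{-u}\bar w_j$ has first component within $\varepsilon$ of that of $\varphi^{-u}(z_j^-)$. Flowing forward for time $u$ and using (3), we get

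$$\operatorname{dist}(\eta_j^-,V(\bar w_j))\le L(\varepsilon+2r)\le3L\varepsilon.$$

It follows that $b_j\le3L\varepsilon$, whether or not a reset occurs at $j$.

Such an index $j$ lies in every interval $[k,k+T]$ with $k\ge I$. Thus, for $k>I+T$,

$$\|\eta_k-\eta_k^-\|\le b_k^-\le3L\varepsilon+(T+1)\lambda(a)\le(3L+1)\varepsilon.$$

By (5), $\|y(t)\|\le C_0(3L+3)\varepsilon$ for $t\ge I+T+1$. None of the choices depends on the initial state, so ii) holds.

Finally, let $W$ be minimal. A bounded solution gives an IID set by Lemma 1, and ii) applies because $G\ne\emptyset$. Conversely, a stable generator gives a bounded $\hat\eta$ with $y\to0$, and Lemma 1 gives a bounded solution. $\square$

### B. Proof of Theorem 2

There is a smooth planar equation $\dot p=F(p,w)$, $\dot w=1$, $w\in\mathbb T^1$, whose time-one map $H$ has a compact invariant set conjugate to the full shift on two symbols. A forced Duffing equation with rescaled time is an example [19, Chs. 4–5]. Let $Y$ be the subset corresponding to a Sturmian subshift. It is nonempty, compact, invariant and totally disconnected, and it contains no periodic point.

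Let $\tilde Y\subset\mathbb R^2\times\mathbb T^1$ be the union of the orbits through $Y\times\{0\}$. This set is compact, so some smooth $Q\ge0$ vanishes exactly on it. Define the ID by

$$\dot p=F(p,w),\qquad \dot\zeta=\zeta^2+Q(p,w).$$

Along a bounded complete solution, $\zeta$ is nondecreasing and square integrable on $\mathbb R$. Hence $\zeta\equiv0$, and then $Q\equiv0$. The bounded complete solutions are therefore exactly those with $(p,w)\in\tilde Y$ and $\zeta=0$.

Suppose (8) satisfies i) and ii). Let $\mathcal A$ be the section at $w=0$ of its invariant set, and let $P$ be its time-one map. Then $P\mathcal A=\mathcal A$. The $p$-component of $h(\cdot,0)$ is a continuous map $h_0:\mathcal A\to Y$ with $h_0\circ P=H\circ h_0$.

Cover $\mathcal A$ by closed balls $B_1,\dots,B_J$ contained in its basin of attraction. Asymptotic stability makes the attraction uniform on these balls. Suppose $h_0(\mathcal A)$ has more than $J$ points. Since $Y$ is compact and totally disconnected, $\mathcal A$ then splits into $J+1$ disjoint nonempty compact sets. These have disjoint open neighborhoods. For large $k$, each connected set $P^kB_i$ lies in just one of them. This contradicts $\mathcal A=P^k\mathcal A\subset\bigcup_iP^kB_i$.

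Thus $h_0(\mathcal A)$ is a nonempty finite invariant subset of $Y$. It contains a periodic point, which is impossible. $\square$

### C. Proof of Theorem 3

Let $0<\rho\le r/5$. Call $c\in W$ an *$(r,\rho)$-correction point* if, for every $(\eta,w)\in Z$ with $|w-c|\le r+\rho$, there is $(\eta',w')\in Z$ with

$$\|\eta'-\eta\|\le r,\qquad |w'-c|\le r-\rho.$$

We first show that such points exist, and then that the mismatch decreases when the forcing passes one.

*Lemma 3.* Let $W=\mathbb T^d$, $0<r\le1/2$ and $\rho=\rho(r):=r/(5dM(r))$. Then an $(r,\rho)$-correction point exists.

*Proof.* For a nonempty compact $E\subset\mathbb T^d$, put $E^u=\{c:\operatorname{dist}(c,E)\le u\}$. We use a standard estimate for parallel sets:

$$\operatorname{vol}(E^{u+h}\setminus E^u)\le dh/u,\qquad 0<u\le1/2,\quad h>0. \tag{14}$$

To see it, pass from $E^u$ to $E^{u+h}$ by widening in one coordinate direction at a time. On each circle in that direction, the current set is a union of arcs of length $2u$. It has at most $1/(2u)$ components, so widening adds length at most $h/u$. Fubini's theorem gives (14).

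Cover $K$ by closed sets $K_1,\dots,K_{M(r)}$ of diameter at most $r$, and put

$$E_i=\{w:V(w)\cap K_i\ne\emptyset\}. \tag{15}$$

These sets are compact and nonempty. By (14), the shells $E_i^{r+\rho}\setminus E_i^{r-\rho}$ have total volume at most $2d\rho M(r)/(r-\rho)\le1/2$. Choose $c$ outside all of them.

Let $(\eta,w)\in Z$ with $|w-c|\le r+\rho$, and let $\eta\in K_i$. Then $c\in E_i^{r+\rho}$, and hence $c\in E_i^{r-\rho}$. This gives the required point, with $\eta'\in K_i$. $\square$

Denote the true mismatch by $r_k=|\hat w_k^--w(k)|$, so that $e_k\le r_k+\nu$.

*Lemma 4.* Let the exosystem be (9), or $\dot w=Sw$ with $S$ skew-symmetric. Use rule (10) with a $\nu$-forcing near $W_0$. Suppose

i) $c\in W_0$ is an $(r,\rho)$-correction point;

ii) every orbit in $W_0$ comes within $\rho/8$ of $c$ during $[0,N-1]$, where $N$ is an integer;

iii) $24\nu N\le\rho$.

If $r_k\le r$, then $r_j\le2r$ for $k\le j\le k+N$, and $r_{k+N}\le r-\rho/2$.

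*Proof.* The flow $\sigma^t$ preserves distances, and $z_j^-$ is feasible in (10). Thus

$$r_{j+1}\le|\hat w_j-\bar w_j|+2\nu\le r_j+3\nu. \tag{16}$$

In particular, $r_j\le r+\rho/8$ for $k\le j\le k+N$.

Take $w_0\in W_0$ within $\nu$ of $w(k)$, and $t\in[0,N-1]$ with $|\sigma^tw_0-c|\le\rho/8$. Put $j=k+\lceil t\rceil$ and $u=\lceil t\rceil-t$. Then

$$|w(j)-\sigma^uc|\le\rho/8+\nu N\le\rho/6.$$

So the second component of $\varphi^{-u}(z_j^-)$ lies within $r+\rho/8+\rho/6<r+\rho$ of $c$. Apply the correction property to this point. The resulting point of $Z$ differs from it by at most $r$ in the first component and $2r$ in the second. Flowing it forward for time $u$ and using (3), we obtain $(\eta',w')\in Z$ with

$$\|\eta'-\eta_j^-\|\le3Lr,\qquad |w'-\bar w_j|\le r-5\rho/6+\nu.$$

If $e_j\ge r/2$, this point is feasible in (10), so $|\hat w_j-\bar w_j|\le r-5\rho/6+\nu$. If $e_j<r/2$, the same bound follows from the feasibility of $z_j^-$. Now (16) gives

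$$r_{k+N}\le r-5\rho/6+3\nu N\le r-\rho/2.\qquad\square$$

*Proof of Theorem 3.* Let $T(\varepsilon)$ be the least time in which an orbit of (9) becomes $\varepsilon$-dense. It is finite and independent of the starting point. For $0<r\le1/2$, put

$$N(r)=\lceil T(\rho(r)/8)\rceil+1,\qquad \Theta(r)=24N(r)/\rho(r).$$

The function $\rho$ is nondecreasing, while $N$ and $\Theta$ are nonincreasing.

Fix $r$ and let $\nu\Theta(r)\le1$. Lemmas 3 and 4 then apply at every radius in $[r,1/2]$. While $r_k>r$, apply them at radius $r_k$. Each application takes at most $N(r)$ steps and lowers the mismatch by at least $\rho(r)/2$. Since $r_0\le1/2$, at most $1/\rho(r)$ applications bring it to $r$ or below. Repeated application at radius $r$ then keeps it at most $2r$. Hence

$$\nu\,\Theta(r)\le1\ \text{ and }\ k\ge\Theta(r)\quad\Longrightarrow\quad r_k\le2r. \tag{17}$$

In this case $\nu\le r$ and $e_k\le3r$. By (5) and (10), $\|y\|\le C_0(18L+4)r$ on $[k,k+1]$. This proves stability.

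Now assume (11). The filling-time theorem [17], [18] states that the first condition in (11) implies $T(\varepsilon)\le C(d,\tau)\gamma^{-1}\varepsilon^{-\tau}$ for $0<\varepsilon<1/2$. For $d=1$ this is immediate. Since $\rho(r)\ge r^{s+1}/(5dM_0)$, we get $\Theta(r)\le C_1r^{-1/\alpha}$.

Given $t>0$, set $r=(2C_1(\nu+1/t))^\alpha$. If $r\le1/2$, then $\nu\Theta(r)\le1$ and $1\le\Theta(r)\le t/2$. So (17) applies with $k=\lfloor t\rfloor$ and gives (12). If $r>1/2$, then (12) follows from (5), (10), $e_k\le1/2$ and $\nu\le1$. $\square$

### D. Proof of Theorem 4

The example acts as a gear train with a ratchet. The gears extract a slowly turning angle $l\cdot w$, and the ratchet lets it turn in one direction only. A very small frequency error reverses that direction.

Take a large $l$ from condition iii), with its sign chosen so that $\beta=l\cdot\omega>0$. Put

$$q=\lceil|l|^{1/(s+1)}\rceil,\qquad \nu=2\Gamma|l|^{-\tau-1}.$$

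We may assume $q\ge8$ and $\beta<1$. All constants below are independent of $l$. Note that $\nu^\alpha$ is comparable to $1/q$, and that $\nu=O(q^{-2})$. Changing the coordinate of $\omega$ at which $l$ is largest in modulus, we obtain $\omega'$ with

$$|\omega'-\omega|=2\beta/|l|\le\nu,\qquad l\cdot\omega'=-\beta.$$

*Step 1: the gears.* For $0\le i\le s$, let $l_i$ be obtained by rounding each coordinate of $l/q^i$ to a nearest integer. Put $a_i=l_i-ql_{i+1}$ for $i<s$, and $a_s=l_s$. Then $|a_i|\le q$, $l_i\cdot\omega=O(1)$ and $\sum_iq^ia_i=l$.

For $x\in\mathbb T^s$, with the convention $x_{s+1}=0$, define the angles

$$\psi_0=qx_1+a_0\cdot w,\qquad \psi_i=qx_{i+1}-x_i+a_i\cdot w\quad(1\le i\le s).$$

Their Lipschitz constants are $O(q)$. They satisfy the following identity, also after $x$ and $w$ are lifted to real vectors:

$$\sum_{i=0}^sq^i\psi_i=l\cdot w. \tag{18}$$

Choose $\varepsilon>0$ with $\varepsilon(1+\varepsilon)=\beta^2$, and consider

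$$\dot x_1=\frac{\varepsilon+\sin^2\pi\psi_0-a_0\cdot\omega}{q},\qquad \dot x_i=l_i\cdot\omega\quad(2\le i\le s). \tag{19}$$

This vector field is bounded and Lipschitz, uniformly in $l$. When $\dot w=\omega$,

$$\dot\psi_0=\varepsilon+\sin^2\pi\psi_0,\qquad \dot\psi_1=(\beta-\dot\psi_0)/q,\qquad \dot\psi_i=0\quad(i\ge2). \tag{20}$$

One turn of $\psi_0$ takes time $\int_0^1(\varepsilon+\sin^2\pi\psi)^{-1}d\psi=1/\beta$. So the solution starting from $x=0$, $w=0$ has $|\psi_0(t)-\beta t|\le1$. It therefore has $|\psi_i(t)|\le1/q\le1/8$ for all $i\ge1$ and $t\ge0$.

*Step 2: the ID.* Fix a smooth embedding of $\mathbb T^s\times(-2,2)$ as an open subset of $\mathbb R^{s+1}$, with coordinates $(x,h)$. Let $F(X,w)$ be the vector field given by (19) and $\dot h=0$, multiplied by a fixed smooth cutoff that equals $1$ for $|h|\le1$ and $0$ for $|h|\ge3/2$. Extend it by zero to $\mathbb R^{s+1}$. Put

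$$Q(X,w)=\min\Big\{1,\ |h|+\frac1q\sum_{i=1}^s\max\{0,\operatorname{dist}(\psi_i,\mathbb Z)-\tfrac18\}\Big\}$$

on the embedded set, and $Q=1$ elsewhere. The ID, with state $\eta=(X,\zeta)\in\mathbb R^{s+2}$, are

$$\dot X=F(X,w),\qquad \dot\zeta=|\zeta|+Q(X,w).$$

They are globally Lipschitz, uniformly in $l$. The solution of Step 1, with $h=\zeta=0$, is a bounded solution on a fixed smooth $s$-dimensional torus. Its limit set is an IID set, which proves a).

*Step 3: the lower bound.* Let $\dot w=\omega'$. Suppose that a bounded function $(X,\zeta)$ has residual at most $\delta=c_1/q$ for almost all large $t$. We show that this is impossible when $c_1$ is small and $q$ is large.

We have $\dot\zeta\ge|\zeta|+Q-\delta$. If $\zeta>\delta$ at some large time, then $\zeta$ grows without bound. Also, $\dot\zeta\ge-\zeta-\delta$ gives $\zeta\ge-2\delta$ eventually. Hence, for large $t$,

$$\int_t^{t+1}Q\le\zeta(t+1)-\zeta(t)+\delta\le4\delta.$$

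Where $Q<1$, we have $\dot h=O(\delta)$, and each $\dot\psi_i$ differs from its nominal value in (20) by $O(q(\delta+\nu))$. On the set where $Q=1$, we have $\dot Q=0$ almost everywhere. It follows that $\dot Q=O(\delta+q^{-2})$ almost everywhere. Together with the integral bound, this gives $Q=O(\delta+q^{-2})$ for large $t$.

For small $c_1$ and large $q$, we thus have $Q\le1/(8q)$ eventually. Then $|h|<1$ and $\operatorname{dist}(\psi_i,\mathbb Z)\le1/4$ for $i\ge1$. The continuous lifts of these angles are therefore bounded, and (18) gives

$$\psi_0(t)+\beta t\ \text{ bounded},\qquad\text{so}\qquad\psi_0(t)\to-\infty.$$

However, whenever $\psi_0\in[1/4,3/4]+\mathbb Z$,

$$\dot\psi_0\ge\tfrac12-O(q(\delta+\nu))>0.$$

So $\psi_0$ cannot cross these intervals downward, a contradiction. Since $1/q$ is comparable to $\nu^\alpha$, property b) follows along the sequence of vectors $l$. $\square$

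### E. Proof of Theorem 5

Put $M=M(\delta)$ and $\rho=\delta/(2M+4)$. The closure of $\{e^{St}\}$ is a compact group in which $\{e^{St}:t\ge0\}$ is dense, and every minimal set is an orbit of this group. Since $W$ is bounded, one integer $N$ satisfies condition ii) of Lemma 4 for all minimal $W_0\subset W$ and all $c\in W_0$. Take $\nu=\min\{1,\rho/(24N)\}$.

Fix $W_0$ and $c\in W_0$. Form the sets (15) from a cover of $K$ by $M$ closed sets of diameter at most $\delta$. Divide $(\delta,2\delta]$ into $M+2$ equal half-open intervals. One of them, say $(r-\rho,r+\rho]$, contains none of the $M$ numbers $\operatorname{dist}(c,E_i)$. Since $\rho\le\delta/6\le r/5$, the last paragraph of the proof of Lemma 3 shows that $c$ is an $(r,\rho)$-correction point.

Suppose the exceptional rule is used at time $k$. Then $r_{k+1}\le2\nu\le r$. As long as (10) is used afterwards, Lemma 4 gives $r_j\le2r\le4\delta$, and hence $e_j\le5\delta$. So the exceptional rule is used at most once. For all large $j$, we therefore have $e_j\le5\delta$ and $\|\eta_j-\eta_j^-\|\le30L\delta$. The result follows from (5) and $\nu\le\delta$. $\square$
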